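# A Converse to the Posterior Variance Inequality in Two or More Dimensions, with Lower Bounds on Variance Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a multivariate normal prior, no log-concave likelihood can increase the variance of any linear combination of the parameters. It is shown that in dimension two or higher no other prior with a finite, nonsingular covariance matrix has this property, even if the only likelihoods allowed are those of one observation from a normal linear regression. A quantitative version is also proved. If normal regression data of any size can inflate variances by at most a factor $1+\varepsilon\le 2$, then every $k$-dimensional projection of the standardized prior, with $k$ less than the dimension, is within squared Wasserstein distance $Ck\varepsilon\log(e/\varepsilon)$ of the standard normal. Here $C$ is absolute. A weaker bound is derived for the full prior. Examples show that the projection bound is optimal up to logarithms, that it has no total variation analogue, and that the characterization fails in dimension one.

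**Keywords:** posterior variance; log-concave likelihood; characterization of the normal distribution; stochastic localization

## Introduction

This paper asks which priors guarantee that data will never increase uncertainty. For every prior, the posterior covariance matrix is bounded by the prior covariance matrix on average [1]. Nygren [2, Theorem 1] shows that the bound holds for every outcome when the prior is multivariate normal and the likelihood is log-concave, a fact that also follows from the Brascamp–Lieb inequality [3]. He uses it to control two-block Gibbs samplers, and he shows by example that log-concavity of the likelihood cannot be dropped. We determine how far the other assumption, normality of the prior, can be relaxed.

Our first result is that it cannot be relaxed at all once there are two parameters. For every non-normal prior with a finite, nonsingular covariance matrix, some single normal regression observation increases the variance of some linear combination. The observation can be arbitrarily weak. In dimension one the statement is false.

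Our main result bounds the size of the increase from below. Suppose that a $k$-dimensional projection of the standardized prior, with $k$ less than the dimension, is at squared Wasserstein distance $kw$ from the standard normal. Then normal regression data can inflate some variance by a factor of at least $1+cw/\log(4/w)$, where $c>0$ is absolute. Truncated normal priors show that the dependence on $w$ is correct up to logarithms.

The closest earlier results place regularity conditions on the prior itself. Hillion, Johnson and Saumard [4] show that a strongly log-concave law is normal if its covariance matrix equals its log-concavity parameter. Such a law satisfies the posterior variance inequality, so in dimension two or higher our first result contains this one. Chen and Lou [5] characterize the normal law by its Poincaré constant. Courtade, Fathi and Pananjady [6] prove that a standardized law $\pi$ on $\mathbf R^m$ has Poincaré constant at least $1+W_2^2(\pi,N(0,I))/m$. Theorems that split off a normal factor, under strong log-concavity or a Poincaré inequality, are given in [7, 8]. Our quantitative hypothesis implies neither condition, since we construct singular priors whose inflation factor is arbitrarily close to one.

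Classical characterizations through conditional moments [9, 10] assume exactly linear regressions or exactly constant conditional variances, while we assume only an inequality. Covariances of Gaussian tilts of log-concave measures are studied for other purposes in [11, 12]. To our knowledge, neither the characterization nor the lower bound has appeared before.

The next section states the theorems and examples. We then give a consequence for the two-block Gibbs sampler and discuss what remains open. The longer proofs are in three appendices.

## Main Theorems

Throughout, a *prior* is a probability measure $\pi$ for $\beta\in\mathbf R^m$ with a finite, positive definite covariance matrix $\Sigma$. No density is assumed. The prior is *standardized* if its mean is $0$ and $\Sigma=I$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite. We write $\gamma_k$ for the standard normal law on $\mathbf R^k$, and $W_2^2$ for the least expected squared distance over all couplings of two laws. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

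**Definition 1** *A normal regression likelihood is a function $f(\mathbf y|\beta)=\exp(-|\mathbf y-X\beta|^2/2)$, where the design matrix $X$ has any number of rows. The inflation factor $\kappa(\pi)$ is the least $\kappa\in[1,\infty]$ such that*
$$\operatorname{Var}(\beta|\mathbf y)\le\kappa\Sigma$$
*for all $X$ and $\mathbf y$. The factor $\kappa_{LC}(\pi)$ is defined in the same way using all log-concave likelihoods with a proper posterior.*

Both factors are invariant under invertible affine maps, and $\kappa\le\kappa_{LC}$. The inequality of [2, 3] says that $\kappa_{LC}=1$ for normal priors. We prove our lower bounds for the smaller factor $\kappa$ and their sharpness for the larger factor $\kappa_{LC}$.

### A Characterization of Normal Priors

**Theorem 1** *Let $m\ge2$. Suppose that $\operatorname{Var}(\beta|y)\le\Sigma$ under the likelihood $\exp(-(y-x^T\beta)^2/2)$, for every $y\in\mathbf R$ and every $x$ in some neighborhood of $0$. Then the prior is multivariate normal. In particular, $\kappa(\pi)=1$ if and only if $\pi$ is normal, and the same holds for $\kappa_{LC}$.*

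*Proof* See Appendix A. □

A covariance bound that is attained in only two directions already forces a normal factor.

**Corollary 1** *Suppose that $\operatorname{Var}(\beta|\mathbf y)\le I$ for every normal regression likelihood, and that $\beta_1,\dots,\beta_j$ have prior variance $1$, where $j\ge2$. Then under the prior $(\beta_1,\dots,\beta_j)$ is normal and independent of the remaining coordinates.*

*Proof* See Appendix A. □

The restriction to at least two dimensions is needed.

**Example 1** *Let $m=1$ and let $\beta=\pm1$ with equal probability. Every posterior has variance at most $1$, so $\kappa_{LC}=1$. For two independent copies, observing that $\beta_1-\beta_2$ is zero with precision tending to infinity raises the variance of $\beta_1+\beta_2$ from $2$ to $4$.*

*There are also smooth examples. If $V$ is even and smooth, tends to infinity, and has $V'$ convex on $[0,\infty)$, then the variance of the density proportional to $e^{b\beta-V(\beta)}$ is largest at $b=0$ [13]. Apply this to $V(\beta)=\beta^4+t\beta^2/2$. At $b=0$ the variance decreases in $t$, since its derivative is $-\operatorname{Var}(\beta^2)/2$. Hence the prior proportional to $e^{-\beta^4}$ has $\kappa=1$.*

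### Lower Bounds for the Inflation Factor

**Theorem 2** *Let $\pi$ be standardized, let $H$ be a $k\times m$ matrix with orthonormal rows, where $1\le k<m$, and let $\pi_H$ be the law of $H\beta$. If $\kappa(\pi)\le1+\varepsilon$ with $0<\varepsilon\le1$, then*
$$W_2^2(\pi_H,\gamma_k)\le Ck\,\varepsilon\log(e/\varepsilon).\tag{1}$$
*Consequently, every standardized prior with $w=W_2^2(\pi_H,\gamma_k)/k>0$ satisfies*
$$\kappa(\pi)\ge1+\frac{c\,w}{\log(4/w)}.\tag{2}$$

*Proof* See Appendix B. □

Note that $w\le2$ always. The proof uses one direction orthogonal to the rows of $H$. We show that even precise data on $H\beta$ barely change the mean and variance in that direction. Rotating it slightly into the observed subspace then gives an approximate Gaussian integration by parts formula for $H\beta$. The full prior leaves no spare direction, and for it we obtain an additional term.

**Corollary 2** *Let $m\ge2$, and let $\pi$ be standardized with $\kappa(\pi)\le1+\varepsilon$, where $0<\varepsilon\le1$. Then*
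$$W_2^2(\pi,\gamma_m)\le C\left[m\varepsilon\log(e/\varepsilon)+(m\varepsilon)^{1/6}\right].$$

*Proof* See Appendix B. □

**Remark 1** *The lower bound (2) also holds for inflation under logistic regression. Take $N+j$ successes and $N-j$ failures at the covariate $\sqrt{2/N}\,x$, with $j=\lfloor y\sqrt{N/2}\rfloor$. The likelihood is proportional to $e^{js}\cosh(s/2)^{-2N}$, where $s=\sqrt{2/N}\,x^T\beta$. This converges to $\exp(yx^T\beta-(x^T\beta)^2/2)$, and by log-concavity in $x^T\beta$ it is uniformly bounded for large $N$. Multiplying over the rows of $X$ shows that every normal regression posterior covariance is a limit of logistic ones.*

### Sharpness of the Lower Bounds

The power of $\varepsilon$ in (1) cannot be increased, for any $k$ and $m$.

**Example 2** *Let the coordinates of $\beta$ be independent standard normals truncated to $[-R,R]$, with $R$ large. Let $G\sim\gamma_1$ have density $\varphi$. Each coordinate has variance $s^2=1-2R\varphi(R)/P(|G|\le R)$. The indicator of the cube is log-concave, so [2, 3] give $\kappa_{LC}\le s^{-2}=:1+\varepsilon$. Here $\varepsilon\sim2R\varphi(R)$ and $R^2\sim2\log(1/\varepsilon)$.*

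*The standardized coordinates are bounded by $R/s\le R+1/R$. In any coupling with a standard normal vector, each coordinate therefore contributes at least*
$$R^{-2}P(|G|>R+2/R)\ge c\,\varphi(R)/R^3.$$
*Thus, for all small $\varepsilon$ and all $k\le m$, the law of the first $k$ standardized coordinates is at squared distance at least*
$$c\,k\,\varepsilon/\log^2(1/\varepsilon)$$
*from $\gamma_k$.*

One might hope to replace $W_2$ by total variation or relative entropy. This is impossible even for a single coordinate.

**Theorem 3** *For every $m\ge2$ and $\varepsilon>0$ there is a prior on $\mathbf R^m$ with $\kappa_{LC}\le1+\varepsilon$ under which the law of $\beta_1$ is singular with respect to Lebesgue measure. This prior satisfies no Poincaré inequality.*

*Proof* See Appendix C. □

## A Hierarchical Model and Its Sampler

In [2], the parameter $\beta$ and a hyperparameter $\mu$ are jointly normal under the prior. Consider a scalar hyperparameter with $\mu|\beta\sim N(b^T\beta,1)$, and let the marginal prior $\pi$ of $\beta$ be arbitrary. The likelihood depends only on $\beta$. From the state $\mu$, the two-block Gibbs sampler draws $\beta$ given $(\mu,\mathbf y)$ and then draws $\mu'$ given $\beta$. The slope of its one-step mean and the squared prior correlation between the blocks are
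$$\frac{d}{d\mu}E[\mu'|\mu]=b^T\operatorname{Var}(\beta|\mu,\mathbf y)\,b,\qquad \rho_b^2=\frac{b^T\Sigma b}{1+b^T\Sigma b}.$$
For a normal prior and a log-concave likelihood, the slope is at most $\rho_b^2$. This is the scalar form of the comparison behind the drift condition in [2, Lemma 8].

**Corollary 3** *Suppose that the slope is at most $L\rho_b^2$ for all $b$, all $\mu$ and all normal regression likelihoods. Then $L\ge\kappa(\pi)$. In particular, for $m\ge2$ the comparison holds with $L=1$ only if $\pi$ is normal.*

*Proof* Take $\mu=0$ and $b=\lambda v$, divide by $\lambda^2$, and let $\lambda\to0$. Dominated convergence gives $v^T\operatorname{Var}(\beta|\mathbf y)v\le L\,v^T\Sigma v$. Now apply Theorem 1. □

## Concluding Discussion

In two or more dimensions, the posterior variance inequality holds for normal priors and for no others. If it holds up to a factor $1+\varepsilon$, every proper projection of the standardized prior is nearly normal, with a squared error per coordinate that does not depend on the dimension.

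Two gaps remain. Theorem 2 and Example 2 differ by a factor $\log^3(1/\varepsilon)$. For the full prior, Corollary 2 is optimal up to logarithms when $m\varepsilon\ge1$, but we do not know whether its second term is needed when $m\varepsilon$ is small.

## Appendix A: The Characterization

For $Q\ge0$ and $b\in\mathbf R^m$, let $\pi_{Q,b}$ be the probability measure proportional to $\exp(b^T\beta-\beta^TQ\beta/2)\,\pi(d\beta)$. Denote its mean by $a(Q,b)$ and its covariance matrix by $A(Q,b)$. The letter $Z$ always denotes a standard normal vector independent of $\beta$.

**Fact 1** *Suppose that $\operatorname{Var}(\beta|y)\le\kappa I$ for all single observations with $x$ near $0$. Then*
$$E\exp(b^T(\beta-E\beta))\le\exp(\kappa|b|^2/2)\quad\text{for all }b.\tag{3}$$
*If the bound holds for all normal regression likelihoods, then $A(Q,b)\le\kappa I$ for all $Q\ge0$ and all $b$.*

*Proof* For a unit vector $u$ and small $t>0$, the function $s\mapsto\log E\exp(su^T\beta-t(u^T\beta)^2/2)$ has second derivative at most $\kappa$. Expand it about $s=0$ and let $t\downarrow0$ to obtain (3). If $Q$ is positive definite, $\pi_{Q,b}$ is the posterior for $X=Q^{1/2}$ and $\mathbf y=Q^{-1/2}b$. Singular $Q$ follow by dominated convergence, using (3). □

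We also use the standard filtering equation for a constant signal [14, Chapter 8].

**Fact 2** *Let $\beta$ satisfy (3), let $H$ be a matrix, and let $\theta_t=tH\beta+B_t$, where $B$ is an independent Brownian motion. Given $\mathcal F_t=\sigma(\theta_s:s\le t)$, the law of $\beta$ is $\pi_{tH^TH,\,H^T\theta_t}$. Its mean $a_t$ and covariance matrix $A_t$ satisfy*
$$da_t=A_tH^T\,d\widetilde B_t,$$
*where $\widetilde B$ is an $\mathcal F_t$-Brownian motion.*

*Proof of Theorem 1* We may assume that $\pi$ is standardized. Let $u,v$ be orthonormal and apply Fact 2 with $H=u^T$. By hypothesis, there is $t_0>0$ with $0\le A_t\le I$ for $t\le t_0$. Put $\chi_t=v^TA_tv$. Since $A_t^2\le A_t$,
$$(u^TA_tv)^2\le|A_tv|^2-\chi_t^2\le\chi_t-\chi_t^2\le1-\chi_t.$$
The law of total variance and the Itô isometry give
$$E(1-\chi_t)=E(v^Ta_t)^2=\int_0^tE(u^TA_sv)^2ds\le\int_0^tE(1-\chi_s)\,ds.$$
By Gronwall's inequality, all these quantities vanish on $[0,t_0]$. Hence, almost surely,
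$$E[v^T\beta\,|\,\theta_{t_0}]=0,\qquad E[(v^T\beta)^2\,|\,\theta_{t_0}]=1.$$

The remaining argument is classical [9, 10]. Multiply both identities by $\exp(i\lambda\theta_{t_0}/t_0)$, take expectations, and cancel the characteristic function of the noise. The characteristic function $\hat\pi$ of the prior then satisfies
$$\partial_v\hat\pi(\lambda u)=0,\qquad\partial_v^2\hat\pi(\lambda u)=-\hat\pi(\lambda u)$$
for all $\lambda>0$ and all orthonormal $u,v$. Spheres in $\mathbf R^m$ are connected, so the first identity gives $\hat\pi(z)=h(|z|)$. The second becomes $h'(\lambda)/\lambda=-h(\lambda)$. Thus $h(\lambda)=e^{-\lambda^2/2}$. □

If the covariance bound has some slack, Gronwall's inequality loses a factor exponential in the precision of the data. The next lemma loses only a linear factor. Its proof uses Eldan's stochastic localization [15], steered so as to keep one expectation fixed, an idea taken from Eldan, Koehler and Zeitouni [16].

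**Lemma 1** *Suppose that $\operatorname{Var}(\beta|\mathbf y)\le\kappa I$ for all normal regression likelihoods. Let $v$ be a unit vector, let $H$ have orthonormal rows with $Hv=0$, and let $Y=H\beta+\sigma Z$. Then*
$$\operatorname{Var}\big(E[v^T\beta|Y]\big)\le\frac{\kappa\,(\kappa-v^T\Sigma v)}{\sigma^2}.$$

*Proof* First let $\beta$ have law $\nu=\pi_{Q,b}$, with covariance matrix $A$. Facts 1 and 2 apply to $\nu$. We have $|HA_tv|^2\le(v^TA_tv)\operatorname{tr}(HA_tH^T)$ by Cauchy–Schwarz, and $EA_t\le A$. Hence
$$\operatorname{Var}_\nu\big(E_\nu[v^T\beta|Y]\big)=\int_0^{1/\sigma^2}E|HA_tv|^2dt\le\frac{\kappa}{\sigma^2}\big(\operatorname{tr}A-v^TAv\big).\tag{4}$$
We will write $\pi$ as a mixture of such measures that all give $v^T\beta$ the same mean and have covariance matrices nearly of rank one.

By (3), the functions $a$ and $A$ extend smoothly to a neighborhood of $\{Q\ge0\}\times\mathbf R^m$. Also $A(Q,b)$ is positive definite, because $\pi_{Q,b}$ is equivalent to $\pi$. So the orthogonal projection $\Pi(Q,b)$ onto the hyperplane orthogonal to $A(Q,b)v$ is smooth and bounded. For a Brownian motion $B$ in $\mathbf R^m$, the system
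$$db_s=\Pi_s\,dB_s,\qquad dQ_s=\Pi_s\,ds,\qquad\Pi_s=\Pi(Q_s,b_s),$$
started at $(0,0)$, therefore has a global solution with $Q_s\ge0$. For the rest of this proof, $a_s$ and $A_s$ denote the mean and covariance matrix of $\nu_s=\pi_{Q_s,b_s}$.

For each $\beta$, the process $\exp(b_s^T\beta-\beta^TQ_s\beta/2)$ is a martingale with mean one, by Novikov's condition. Let $L_s$ be its integral against $\pi$, so that $dL_s=L_sa_s^T\Pi_sdB_s$. Fix $T>0$, and let $\widetilde E$ denote expectation under the probability measure with density $L_T$. Fubini's theorem gives $\widetilde E\nu_s=\pi$ for $s\le T$. Itô's formula and Girsanov's theorem give
$$da_s=A_s\Pi_s\,d\widetilde B_s,\qquad d\widetilde B_s=dB_s-\Pi_sa_s\,ds,$$
where $\widetilde B$ is a Brownian motion under the new measure.

Since $\Pi_sA_sv=0$, the mean $v^Ta_s$ is constant. It follows that $\widetilde E\,v^TA_sv=v^T\Sigma v$. Moreover,
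$$\int_0^T\widetilde E\operatorname{tr}(A_s\Pi_sA_s)\,ds=\widetilde E|a_T-a_0|^2\le\operatorname{tr}\Sigma.$$
As $\Pi_s$ has rank $m-1$, the trace in the integrand is at least the sum of the squares of all eigenvalues of $A_s$ except the largest. The largest is at most $\kappa$. Hence, for some $s\le T$,
$$\widetilde E\operatorname{tr}A_s\le\kappa+\sqrt{m\operatorname{tr}\Sigma/T}.$$

Generate $\beta\sim\pi$ by first drawing $\nu_s$ and then drawing $\beta$ from $\nu_s$. Conditioning on $\nu_s$ as well as $Y$ can only increase the variance of the conditional mean. Since all the $\nu_s$ give $v^T\beta$ the same mean, (4) yields
$$\operatorname{Var}\big(E[v^T\beta|Y]\big)\le\frac{\kappa}{\sigma^2}\Big(\kappa-v^T\Sigma v+\sqrt{m\operatorname{tr}\Sigma/T}\Big).$$
Let $T\to\infty$. □

*Proof of Corollary 1* Write $\beta=(\eta,\xi)$ with $\eta\in\mathbf R^j$. Taking $X=0$ gives $\Sigma\le I$, so $\operatorname{Var}(\eta)=I$. If $j=m$, apply Theorem 1. Otherwise let $Y=\xi+Z$. Lemma 1 with $\kappa=1$ gives $E[\eta|Y]=E\eta$. Thus $\operatorname{Var}(\eta|Y)$ has expectation $I$ and is at most $I$, so it equals $I$ almost surely.

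The normal regression posteriors of the law of $\eta$ given $Y$ are marginals of normal regression posteriors of $\pi$. By Theorem 1, this law is $N(E\eta,I)$. Hence $\eta$ is normal and independent of $\xi+Z$. Cancelling the characteristic function of $Z$ shows that it is independent of $\xi$. □

## Appendix B: The Lower Bounds

We work under the hypotheses of (1) and put $\ell=\log(e/\varepsilon)$. After a rotation, $H\beta=(\beta_1,\dots,\beta_k)$. For Claims 1–3, fix $\sigma\in[\sqrt\varepsilon,1]$ and set
$$Y=H\beta+\sigma Z,\qquad\delta=\varepsilon/\sigma^2,\qquad R=\sqrt{12\ell},\qquad K=1+\sigma R.$$
Then $\varepsilon\le\delta\le1$. By (3), $E\beta_1^4\le C$ and
$$P(|\beta_1|>R)\le\varepsilon^2,\qquad P(|Y_1|>R)\le\varepsilon^2.\tag{5}$$
Our aim is to bound
$$r=r(Y)=E[Z_1-\sigma\beta_1\,|\,Y],$$
which vanishes for the normal prior.

We use small rotations, as is done in Stein's method for spherically symmetric laws [17], with Lemma 1 taking the place of symmetry. Since $m>k$, the coordinate $\beta_m$ is unobserved. Define
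$$U_\alpha=\beta_1\cos\alpha+\beta_m\sin\alpha,\qquad V_\alpha=-\beta_1\sin\alpha+\beta_m\cos\alpha,\qquad S_\alpha=(U_\alpha,\beta_2,\dots,\beta_k).$$
The derivatives in $\alpha$ are $U_\alpha'=V_\alpha$ and $V_\alpha'=-U_\alpha$. For bounded measurable $h$ on $\mathbf R^k$, let
$$\bar h(x)=Eh(x+\sigma Z),\qquad\|h\|_\alpha^2=E\,h(S_\alpha+\sigma Z)^2.$$
All derivatives of $\bar h$ are bounded, which justifies the differentiations below.

**Claim 1** *For every $\alpha$ and for $j=0,1,2$,*
$$\big|E[V_\alpha\,\partial_1^j\bar h(S_\alpha)]\big|\le C\sigma^{-j}\sqrt\delta\,\|h\|_\alpha,\tag{6}$$
$$\big|E[(V_\alpha^2-1)\,\partial_1\bar h(S_\alpha)]\big|\le C\sigma^{-1}\big(\sqrt\delta\,\|h\|_\alpha+\delta\sup|h|\big).\tag{7}$$

*Proof* Write $\sigma Z=\tau Z'+\tau Z''$, where $\tau=\sigma/\sqrt2$ and $Z',Z''$ are independent standard normal vectors. Put $Y'=S_\alpha+\tau Z'$. Let $\hat V$ and $\chi$ be the mean and variance of $V_\alpha$ given $Y'$. Lemma 1 gives $E\hat V^2\le4\delta$. Since $0\le\chi\le1+\varepsilon\le2$ and $E(1-\chi)=E\hat V^2$,
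$$E(\chi-1)^2\le E|\chi-1|\le E(1-\chi)+2\varepsilon\le6\delta.$$

Let $p_0(z)=1$, $p_1(z)=z$ and $p_2(z)=z^2-1$. For integrable $\Phi=\Phi(\beta)$, Gaussian integration by parts in $Z_1''$ gives
$$E[\Phi\,\partial_1^j\bar h(S_\alpha)]=\tau^{-j}E\big[E[\Phi|Y']\;p_j(Z_1'')\;h(Y'+\tau Z'')\big].$$
The first two factors inside the expectation are independent. Taking $\Phi=V_\alpha$ and applying Cauchy–Schwarz gives (6). For $\Phi=V_\alpha^2-1$ we have $E[\Phi|Y']=(\chi-1)+\hat V^2$. Apply Cauchy–Schwarz to the first term, and bound $|h|$ by its supremum in the second, to obtain (7). □

**Claim 2** *If $|g|\le1$ and $g(y)=0$ whenever $|y_1|>R$, then*
$$|E[r\,g(Y)]|\le CK\big(\sqrt\delta\,\|g\|_0+\delta\big).$$

*Proof* Put $D=\sqrt\delta\,\|g\|_0+\delta$. Applying (6) with $h=g^2$ and $j=1$ gives
$$\Big|\frac{d}{d\alpha}\|g\|_\alpha^2\Big|\le C\sigma^{-1}\sqrt\delta\,\|g\|_\alpha.$$
Hence, for $0\le\alpha\le\sigma$, we have $\|g\|_\alpha\le\|g\|_0+C\sqrt\delta$ and therefore $\sqrt\delta\,\|g\|_\alpha+\delta\le CD$. Define
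$$F(\alpha)=\sigma E[\partial_1\bar g(S_\alpha)-U_\alpha\bar g(S_\alpha)],\qquad G(\alpha)=E[V_\alpha\bar g(S_\alpha)].$$
Then $F(0)=E[r\,g(Y)]$, and
$$\sigma G'(\alpha)=F(\alpha)+\sigma E[(V_\alpha^2-1)\partial_1\bar g(S_\alpha)].$$
By (6), $|G|\le CD$ on $[0,\sigma]$. The mean value theorem gives $\alpha^*\in(0,\sigma)$ with $|\sigma G'(\alpha^*)|\le CD$. By (7), $|F(\alpha^*)|\le CD$.

It remains to pass from $\alpha^*$ to $0$. Let $h(y)=y_1g(y)$, so that $|h|\le R|g|$ and $\bar h(x)=x_1\bar g(x)+\sigma^2\partial_1\bar g(x)$. Then
$$F(\alpha)=\sigma E\big[(1+\sigma^2)\partial_1\bar g(S_\alpha)-\bar h(S_\alpha)\big].$$
Differentiating and using (6) gives $|F'|\le C(\sigma^{-1}+R)D$ on $[0,\sigma]$. Thus $|F(0)|\le CKD$. □

**Claim 3** $Er^2\le C\varepsilon(\sigma^{-2}+\ell)$.

*Proof* Let $\psi(x)=\max(-K,\min(x,K))$, and put $J=E[r\psi(r);\,|Y_1|\le R]$. Apply Claim 2 to $g(y)=K^{-1}\psi(r(y))\mathbf 1\{|y_1|\le R\}$. Since $K^2\|g\|_0^2\le J$, we obtain
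$$J\le C\big(K\sqrt{\delta J}+K^2\delta\big),$$
so $J\le CK^2\delta$. As $Er^2\le2$, (5) shows that the event $|Y_1|>R$ contributes at most $\sqrt2K\varepsilon$ to $E[r\psi(r)]$. Therefore
$$E[r\psi(r)]\le CK^2\delta,\qquad P(|r|\ge K)\le C\delta.\tag{8}$$

Now let $q=r-\psi(r)$. We have
$$\sigma r(y)=y_1-(1+\sigma^2)E[\beta_1|Y=y],\qquad\partial_1E[\beta_1|Y=y]=\sigma^{-2}\operatorname{Var}(\beta_1|Y=y).$$
Hence $\partial_1r$ is bounded and $\sigma\partial_1r\le1$. Gaussian integration by parts gives
$$E[Z_1q]=\sigma E[\partial_1q(Y)]\le P(|r|\ge K)\le C\delta.$$
Also, by (5) and (8),
$$\sigma|E[\beta_1q]|\le\tfrac12Eq^2+\tfrac12\sigma^2E[\beta_1^2;\,|r|>K]\le\tfrac12Eq^2+C\sigma^2(R^2\delta+\varepsilon).$$
Since $E[rq]=E[(Z_1-\sigma\beta_1)q]$ and $q^2\le rq$, it follows that $E[rq]\le CK^2\delta$. Adding (8) gives $Er^2\le CK^2\delta\le C\varepsilon(\sigma^{-2}+\ell)$. □

The same bound holds for each of the $k$ observed coordinates. We combine these bounds through a martingale coupling of the kind used in [18].

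*Proof of Theorem 2* Let $\xi=H\beta$. In the notation of Fact 2, put $\hat\xi_t=Ha_t$ and $\Gamma_t=HA_tH^T$. The linear estimator $\theta_t/(1+t)$ of $\xi$ has mean squared error $k/(1+t)$. Therefore
$$\Delta(t):=\frac{k}{1+t}-E\operatorname{tr}\Gamma_t=\frac{E|M_t|^2}{(1+t)^2},\qquad M_t=(1+t)\hat\xi_t-\theta_t=E[\xi-B_t|\mathcal F_t].$$
In particular $\hat\xi_t\to\xi$ in $L^2$, so $\xi=\int_0^\infty\Gamma_t\,d\widetilde B_t$. The vector $\int_0^\infty(1+t)^{-1}d\widetilde B_t$ has law $\gamma_k$. With this coupling, the Itô isometry gives
$$W_2^2(\pi_H,\gamma_k)\le2k-2\int_0^\infty\frac{E\operatorname{tr}\Gamma_t}{1+t}\,dt=2\int_0^\infty\frac{\Delta(t)}{1+t}\,dt.$$

We split the last integral into three ranges.

1. For $1\le t\le1/\varepsilon$, take $\sigma=t^{-1/2}$, $Y=\theta_t/t$ and $Z=\sigma B_t$. Then $\sigma M_t=-E[Z-\sigma\xi|Y]$, and Claim 3 gives $E|M_t|^2\le Ck\varepsilon\,t(t+\ell)$. This range contributes at most $Ck\varepsilon\ell$.
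2. For $t\le1$, the increment $B_1-B_t$ is independent of $\mathcal F_t$, so $M_t=E[M_1|\mathcal F_t]$. Hence $E|M_t|^2\le E|M_1|^2$, and this range also contributes at most $Ck\varepsilon\ell$.
3. For $t\ge1/\varepsilon$, the bound $\Delta(t)\le k/(1+t)$ gives a contribution of at most $2k\varepsilon$.

This proves (1).

For (2), take $\varepsilon=\kappa(\pi)-1$, which is positive by Theorem 1. If $\varepsilon>1$, then (2) holds for small $c$ because $w\le2$. Otherwise $w\le C\varepsilon\ell\le C\sqrt\varepsilon$. It follows that $\ell\le C\log(4/w)$, and hence $\varepsilon\ge cw/\log(4/w)$. □

*Proof of Corollary 2* First let $m=2$. Theorem 2 with $k=1$ gives $|\hat\pi(z)-e^{-|z|^2/2}|\le C|z|\sqrt{\varepsilon\ell}$ for all $z$. For $0<s\le1$, let $p$ and $q$ be the densities of $\pi$ and $\gamma_2$ convolved with $N(0,s^2I)$. Plancherel's theorem gives $\|p-q\|_{L^2}\le C\sqrt{\varepsilon\ell}/s^2$. Leaving the common mass in place shows that
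$$W_2^2(p,q)\le2\int|x|^2\,|p-q|\,dx.$$
Use Cauchy–Schwarz on a disc of radius $C\sqrt\ell$, and (3) outside it. The right side is then at most $C\ell^2\sqrt\varepsilon/s^2+C\varepsilon$. Each convolution moves a law by at most $\sqrt2s$ in $W_2$. Taking $s^2=\varepsilon^{1/4}$ gives
$$W_2^2(\pi,\gamma_2)\le C\ell^2\varepsilon^{1/4}\le C\varepsilon^{1/5}.\tag{9}$$

Now let $m\ge3$ and write $\beta=(\xi,\eta)$ with $\eta\in\mathbf R^2$. By Theorem 2, $\xi$ can be coupled with $\gamma_{m-2}$ at cost $Cm\varepsilon\ell$. If $m\varepsilon>1$, replace $\eta$ by an independent standard normal vector at the further cost $4\le4m\varepsilon$.

Suppose that $m\varepsilon\le1$. Put $\sigma^2=(m\varepsilon)^{1/6}/m\in[\varepsilon,1]$ and $Y=\xi+\sigma Z$. Let $\nu$ be the law of $\eta$ given $Y$, with mean $\hat\eta$ and covariance matrix $A$. All normal regression posteriors of $\nu$ have covariance at most $(1+\varepsilon)I$. Set
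$$\zeta=\varepsilon+|\hat\eta|^2+\operatorname{tr}\big((1+\varepsilon)I-A\big).$$
By Lemma 1, $E\zeta=3\varepsilon+2E|\hat\eta|^2\le11\varepsilon/\sigma^2$.

If $\zeta\le1/2$, then $\kappa(\nu)\le(1+\varepsilon)/(1+\varepsilon-\zeta)\le1+2\zeta$, and the eigenvalues of $A$ are within $\zeta$ of $1$. Standardizing $\nu$ and applying (9) gives $W_2^2(\nu,\gamma_2)\le C\zeta^{1/5}$. If $\zeta>1/2$, the independent coupling gives $W_2^2(\nu,\gamma_2)\le C\zeta$. By Jensen's inequality,
$$EW_2^2(\nu,\gamma_2)\le C(\varepsilon/\sigma^2)^{1/5}=C(m\varepsilon)^{1/6}.$$

Let $G\sim\gamma_2$ be independent of $(\xi,Z)$, and pass through the laws of
$$(\xi,\eta),\quad(Y,\eta),\quad(Y,G),\quad(\xi,G)$$
to $\gamma_m$. The four squared distances are at most $m\sigma^2$, $C(m\varepsilon)^{1/6}$, $m\sigma^2$ and $Cm\varepsilon\ell$. The triangle inequality completes the proof. □

## Appendix C: A Singular Prior

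Call a continuous, strictly increasing function $N$ on $\mathbf R$ *$\rho$-quasisymmetric* if
$$\rho^{-1}\le\frac{N(x+t)-N(x)}{N(x)-N(x-t)}\le\rho\qquad\text{for all }x\in\mathbf R,\ t>0.$$
Beurling and Ahlfors [19] proved that for every $\rho>1$ there is such a function with $dN$ singular with respect to Lebesgue measure. We also use the fact that all standardized log-concave densities on $\mathbf R^m$ are bounded by $C_me^{-c_m|x|}$, with positive constants depending only on $m$ [20].

**Claim 4** *For every $m$ and $\eta\in(0,1)$ there is $\rho>1$ with the following property. If $N$ is $\rho$-quasisymmetric and $q$ is a log-concave density on $\mathbf R^m$ with covariance matrix $A$, then the probability measure proportional to $q(x)\,dN(x_1)\,dx_2\cdots dx_m$ has covariance matrix between $(1-\eta)A$ and $(1+\eta)A$.*

*Proof* Standardize $q$ by a triangular affine map whose first coordinate is an increasing function of $x_1$ alone. This preserves the form of the measure and the quasisymmetry constant. We may also normalize so that $N(0)=0$ and $N(1)=1$.

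For $\rho\le2$ and $x>0$ we have $N(2x)\le3N(x)$ and $|N(-x)|\le2N(x)$. Hence $|N(x)|\le C(1+x^2)$. As $\rho\downarrow1$, we have $N(x)\to x$ at each dyadic rational, uniformly over admissible $N$. By monotonicity, the convergence is uniform on bounded intervals.

Let $P$ be a monomial of degree at most two, and write $x=(x_1,x')$. The function $q$ is unimodal in $x_1$. Together with the exponential bound, this shows that the variation of $x_1\mapsto P(x)q(x)$ on $[j,j+1]$ is at most $C_me^{-c_m(|j|+|x'|)}$, after adjusting the constants. Integration by parts in $x_1$ gives
$$\Big|\int Pq\,dN(x_1)\,dx'-\int Pq\,dx\Big|\le C_m\sum_{j\in\mathbf Z}e^{-c_m|j|}\sup_{t\in[j,j+1]}|N(t)-t|.$$
The right side tends to zero as $\rho\downarrow1$, uniformly in $q$ and $N$. So the total mass and the first two moments converge uniformly to those of $q$. □

*Proof of Theorem 3* Choose $\eta$ with $(1+\eta)/(1-\eta)\le1+\varepsilon$. Take $\rho$ from Claim 4 and a singular $\rho$-quasisymmetric function $N$. Define
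$$\pi(d\beta)\propto e^{-|\beta|^2/2}\,dN(\beta_1)\,d\beta_2\cdots d\beta_m.$$
The law of $\beta_1$ is singular, and Claim 4 gives $\Sigma\ge(1-\eta)I$.

Let $f$ be a log-concave likelihood with a proper posterior. Hyperplanes are $\pi$-null, so the convex set $\{f>0\}$ has nonempty interior. Thus $fe^{-|\beta|^2/2}$ is proportional to a log-concave density, whose covariance matrix is at most $I$ by [2, 3]. By Claim 4, the posterior covariance under $\pi$ is at most $(1+\eta)I$. Hence $\kappa_{LC}(\pi)\le1+\varepsilon$.

Finally, take a compact Lebesgue-null set carrying nearly all the mass of $\beta_1$. There is a smooth function $h$ with $0\le h'\le1$, with $h'=0$ on this set, and with $\sup_t|h(t)-t|$ as small as desired. Then $Eh'(\beta_1)^2$ is arbitrarily small while $\operatorname{Var}h(\beta_1)$ is close to $\operatorname{Var}\beta_1$. So no Poincaré inequality holds. □

## References

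1. H. Raiffa and R. Schlaifer. *Applied Statistical Decision Theory*. MIT Press, Cambridge, MA, 1968.
2. K. Nygren. Variance, eigenvalue, and correlation structure inequalities with applicability to the convergence of two-block Gibbs samplers. Preprint.
3. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.
4. E. Hillion, O. Johnson and A. Saumard. An extremal property of the normal distribution, with a discrete analog. arXiv:1806.05577, 2018.
5. L. H. Y. Chen and J. H. Lou. Characterization of probability distributions by Poincaré-type inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23:91–110, 1987.
6. T. A. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. arXiv:1703.07707, 2017.
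7. G. De Philippis and A. Figalli. Rigidity and stability of Caffarelli's log-concave perturbation theorem. arXiv:1605.09702, 2016.
8. T. A. Courtade and M. Fathi. Stability of the Bakry–Émery theorem on $\mathbf R^n$. arXiv:1807.09845, 2018.
9. M. L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20:272–276, 1986.
10. D. Kelker. Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā A*, 32:419–430, 1970.
11. P. Bizeul. On the log-Sobolev constant of log-concave vectors. arXiv:2306.12997, 2023.
12. M. Gao, Z. Ji and C. Liu. Optimal covariance inflation under Gaussian tilts. arXiv:2609.08930, 2026.
13. R. S. Ellis, J. L. Monroe and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Communications in Mathematical Physics*, 46:167–182, 1976.
14. R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, Berlin, 2nd edition, 2001.
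15. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.
16. R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182:1035–1051, 2022.
17. E. S. Meckes and M. W. Meckes. The central limit problem for random vectors with symmetries. *Journal of Theoretical Probability*, 20:697–720, 2007.
18. R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *The Annals of Probability*, 48:2494–2524, 2020.
19. A. Beurling and L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Mathematica*, 96:125–142, 1956.
20. A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, 44:2756–2779, 2016.
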